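# Optimal Amortized Recourse for Dynamic Optimization Problems with Convex Congestion Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tasks that arrive and depart over time and must be allocated to resources, each with a convex cost in its own load. The allocation has to stay competitive with the optimum for the tasks currently present, while reassigning few of them. For unit tasks that never leave and are never reassigned, Fischer, Paccagnan and Vinci [12] determined the optimal deterministic competitive ratio under strictly convex costs.

We show that the optimal online ratio is a sharp threshold for the fully dynamic problem, and we determine the trade-off below it. Let $\rho_k$ be the optimal ratio when tasks arrive in $k$ batches that are allocated irrevocably, and let $n$ bound the number of tasks present at once. When actions may use arbitrary sets of resources and running time is unrestricted, every ratio strictly between $\rho_k$ and $\rho_{k+1}$ has optimal amortized recourse $\Theta(n^{1/k})$. The values $\rho_k$ converge to the online ratio, and every larger ratio is attainable with *constant* amortized recourse. The latter follows from a black-box transformation of any online algorithm, valid whenever doubling a load multiplies its cost by at most a constant. The results hold for unit and for weighted tasks, and for deterministic algorithms as well as randomized ones against an oblivious adversary.

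**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online Algorithms, Recourse, Competitive Ratio, Congestion, Load Balancing

## 1 Introduction

Routing, load balancing and energy-aware network design share a common structure: each task selects some resources, and each resource incurs a convex cost in its load. Fischer, Paccagnan and Vinci [12] studied the online version of this problem with unit tasks. They associated an explicit quantity $\mathsf{CR}(c)$ with each cost function $c$, and proved that $\sup_{c\in\mathcal C}\mathsf{CR}(c)$ is the optimal deterministic competitive ratio for every class $\mathcal C$ of strictly convex costs.

Their model makes two assumptions: tasks stay forever, and decisions are final. In the motivating applications, however, connections close and jobs terminate, and some reassignment becomes unavoidable. For example, let $m^2$ unit tasks choose freely among $m$ resources of cost $x^2$. Then remove all tasks except $m$ that share a resource. Unless some of these are moved, the cost is $m$ times the optimum.

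Dropping both assumptions gives the *fully dynamic* problem. Departures make it harder than the online problem, while reassignments, known as *recourse*, make it easier. We prove that the two effects cancel. The infimum of the achievable ratios equals the online ratio, whether the amortized recourse must be constant or only subpolynomial in the number of tasks.

### Our contribution and techniques

Fix a class of convex costs. Let $\rho_\infty$ be its optimal online ratio, and let $\rho_k$ be its optimal ratio when the tasks come in $k$ batches. These values satisfy $1=\rho_1\le\rho_2\le\cdots\to\rho_\infty$. Let $n$ bound the number of tasks present at once. We prove three results.

- **A lower bound.** Any ratio below $\rho_{k+1}$ requires amortized recourse $\Omega(n^{1/k})$ (Theorem 3). Hence any improvement on $\rho_\infty$ requires polynomial recourse, regardless of computational power. The instances use actions that contain many resources, as the model of [12] allows.
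- **Constant recourse.** If $c(2x)\le Dc(x)$ for all costs, any $\rho$-competitive online algorithm can be turned into a $(1+\varepsilon)\rho$-competitive dynamic algorithm whose amortized recourse depends only on $D$ and $\varepsilon$ (Theorem 9). Such a $D$ exists whenever $\rho_\infty$ is finite.
- **A matching upper bound.** Any ratio above $\rho_k$ is attainable with amortized recourse $O(n^{1/k})$, by an algorithm that knows $n$ and need not run in polynomial time (Theorem 11).

For deterministic algorithms, unit tasks and cost $x^2$, the picture is as follows. Here $\mathsf{CR}(x^2)$ lies between $4$ and about $4.03$ [12, Corollary 3 and Table 1].

| Target ratio $\rho$ | Optimal amortized recourse |
|---|---|
| $1<\rho<2$ | $\Theta(n)$ |
| $2<\rho<5/2$ | $\Theta(\sqrt n)$ |
| $\rho_k<\rho<\rho_{k+1}$ | $\Theta(n^{1/k})$ |
| $\rho>\mathsf{CR}(x^2)$ | $O(1)$ |

The second result also applies to restricted problems, such as load balancing or routing in a given network, and it allows each task its own movement cost. As a by-product, we obtain the black-box reduction for bin packing conjectured in [13], for amortized recourse and with an arbitrarily small loss in the ratio.

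**Techniques.** The lower bound plays a hard batch instance on many copies of its resources. Early batches become many tasks acting on few copies each, and later batches become few tasks acting on many copies each. Whenever the algorithm revises an early decision, the adversary can replace the later batches at a much smaller expense.

The upper bounds rest on a reduction to *last-in-first-out* departures, which an online algorithm handles by undoing its latest decisions. We arrange tasks in levels by their greedy prices and occasionally rebuild all levels above a given one. The difficulty is that prices depend on the allocation itself. A cheap new task must ignore the expensive ones, whose departure could otherwise force it to move. The expensive tasks, being older, have not taken it into account either. We bound all these overlooked interactions by the cost that the overlooked tasks would incur *on their own*. An update can then charge geometrically less to each higher level, which makes the recourse constant.

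### 1.1 Related work

**Online and offline congestion problems.** Besides [12], greedy algorithms for weighted tasks with power costs are analyzed in [2, 10, 18]. For the sum of squared loads on unrelated machines, the randomized ratio was lowered from $5$ [10] to below $5$ [9], and then to $4.69$ [16]. These works allow neither departures nor recourse. Offline approximability is studied in [19, 20], and batch arrivals are studied for matching in [11].

**Load balancing with recourse.** This literature mostly concerns the maximum load. Departures without reassignment lead to polynomial lower bounds [4]. Rerouting restores logarithmic ratios [3], and Westbrook [21] obtained guarantees against the current optimum. For arrivals only, recourse improves on the online ratio [15, 17]. With departures, Krishnaswamy, Li and Suriyanarayana [17, Appendix C] show that ratio $\alpha$ for the maximum load needs recourse $n^{\Omega(1/\alpha)}$. Our lower bound shares with theirs the idea of setting a few large tasks against many small ones. We apply it to an arbitrary adversary, which gives the exact thresholds and exponents. A different benchmark, the least recourse possible in hindsight, is used in [7].

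**From online to dynamic algorithms.** The closest precedent is due to Gupta, Guruganesh, Kumar and Wajc [13]. They show that dynamic bin packing with arbitrary movement costs is at least as hard as online bin packing. They also make one family of online algorithms dynamic, and conjecture a black-box reduction. Berndt et al. [6] give a rebuilding framework for packing problems in which movement cost equals volume. We borrow partial rebuilding from [5]. Levels indexed by greedy prices, and rebuilds triggered by counters, come from dynamic set cover [14, 1, 8]. We are not aware of an earlier algorithm with constant ratio and constant recourse for the general problem considered here.

### Organization of the manuscript

Section 2 defines the model. Section 3 proves the lower bound, Section 4 gives the transformation with constant recourse, and Section 5 completes the trade-off. Section 6 treats bin packing. The appendix contains the remaining proofs.

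## 2 Problem formulation

Let $\mathcal C$ be a class of convex functions $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $c(0)=0$ and $c(x)>0$ for $x>0$. An instance has a finite set $\mathcal R$ of resources with costs $c_r\in\mathcal C$, known in advance. A load vector $y\in\mathbb R_{\ge0}^{\mathcal R}$ costs $C(y)=\sum_r c_r(y_r)$. The function $C$ is non-decreasing, and convexity gives

$$C(y+a)-C(y)\le C(y'+a)-C(y')\qquad\text{for } 0\le y\le y',\ a\ge0. \tag{1}$$

A *task* $t$ has a finite non-empty set $\mathcal A_t$ of *actions*, which are non-zero load vectors. In the *weighted model* these vectors are arbitrary. In the *unit model*, which is that of [12], they are 0/1 vectors, and we extend costs linearly between consecutive integers. An *allocation* of a set $S$ of tasks selects $a_t\in\mathcal A_t$ for each $t\in S$ and costs $C(\sum_t a_t)$. The minimum cost is $\mathrm{OPT}(S)$.

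**Dynamic algorithms.** An *update* is the arrival or departure of one task. Departure times are not announced. After each update the algorithm holds an allocation of the *active* tasks, those that have arrived and not departed. It is *$\rho$-competitive* if this allocation always costs at most $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimum for the active tasks.

Each change to the action of $t$ incurs a *movement cost* $m_t>0$, revealed when $t$ arrives. The *amortized recourse* is at most $R$ if, on every update sequence, the total movement cost is at most $R$ times the sum of $m_t$ over all updates. Unless stated otherwise $m_t=1$, so that we count reassignments per update. For randomized algorithms, the sequence is fixed in advance and both guarantees hold in expectation.

**Online and batch algorithms.** An *online algorithm* receives tasks one at a time and allocates them irrevocably. A *$k$-batch algorithm* receives $k$ finite, possibly empty, sets of tasks, and allocates each set irrevocably before seeing the next. In both cases the final cost is compared with the optimum for all tasks. We write $\rho_\infty$ and $\rho_k$ for the infima of the achievable competitive ratios.

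A *setting* consists of a class $\mathcal C$, a choice of the unit or weighted model, and a choice of deterministic or randomized algorithms. The values $\rho_k$ and $\rho_\infty$ refer to a fixed setting. Asymptotic notation may hide dependence on the setting, the target ratio and $k$, but never on the number of tasks or resources.

We call $\mathcal C$ *$D$-doubling* if $c(2x)\le Dc(x)$ for all $c\in\mathcal C$ and $x\ge0$. Convexity forces $D\ge2$. Polynomials of degree at most $p$ with non-negative coefficients are $2^p$-doubling. The next two lemmas are proved in Appendix A.

▶ **Lemma 1.** *The following hold in every setting.*

1. *We have $1=\rho_1\le\rho_2\le\cdots$ and $\lim_k\rho_k=\rho_\infty$.*
2. *If $\rho<\rho_k$, there are a resource set $\mathcal R_0$, a finite family $\mathcal F$ of $k$-batch inputs on it, and $\kappa>0$ with the following property. In a deterministic setting, an adaptive adversary that stays within $\mathcal F$ can force $\mathrm{cost}-\rho\,\mathrm{OPT}\ge\kappa$. In a randomized setting, there is a distribution $\mu$ on $\mathcal F$ under which every $k$-batch algorithm has $\mathbb E[\mathrm{cost}-\rho\,\mathrm{OPT}]\ge\kappa$.*
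3. *If $\rho_2<\infty$, then $\mathcal C$ is $D$-doubling for some $D$.*

▶ **Lemma 2.** *Let $\mathcal C$ be $D$-doubling. For each $\gamma\in(0,1]$ there is $K_\gamma\ge2$, with $K_\gamma=O_D(\gamma^{1-\log_2D})$, such that all load vectors satisfy*

$$C(y+z)\le(1+\gamma)\,C(y)+K_\gamma\,C(z). \tag{2}$$

## 3 Lower Bound on Recourse

We first show that every lower bound for batch algorithms survives polynomially many reassignments per update.

▶ **Theorem 3.** *Fix a setting, $k\ge2$ and $1\le\rho<\rho_k$. Every $\rho$-competitive dynamic algorithm has amortized recourse $\Omega(n^{1/(k-1)})$ on sequences with at most $n$ active tasks. This holds even with $O(n)$ resources and $O(1)$ actions per task.*

**Proof.** We treat deterministic algorithms here and randomized ones in Appendix B.

Represent the adversary of Lemma 1 as a finite tree of depth $k$. Each internal node $v$ carries a batch $B_v$ and has one child for each allocation of $B_v$. A leaf specifies $k$ batches and an allocation of them, whose cost exceeds $\rho$ times their optimum by at least $\kappa$. Let $V$ be the number of nodes, $b$ the largest batch size, and $\Gamma$ the largest cost at a leaf.

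For an integer $M\ge2$, take $N=M^{k-1}$ disjoint copies of $\mathcal R_0$. The *lift* of a task $t$ to a set $X$ of copies has one action for each $a\in\mathcal A_t$, which performs $a$ in every copy in $X$. Lifts of unit tasks are unit tasks.

*Stages.* Stage $j\in\{1,\dots,k\}$ partitions the copies into *blocks*, each labelled by a node of depth $j-1$. For each block $X$ with label $v$, the stage contains the lifts to $X$ of the tasks in $B_v$. A *snapshot* of the stage notes the current actions of its tasks. It thereby selects a child of each block's label, called the *outcome* of that block.

In stage 1, each copy forms its own block, labelled by the root. Stage $j+1$ is built from the latest snapshot of stage $j$. Blocks with the same outcome are merged $M$ at a time, leaving at most one smaller group per outcome, and the outcome becomes the new label.

A block of stage $j$ thus has at most $M^{j-1}$ copies. The number $n_j$ of blocks satisfies $n_{j+1}\le n_j/M+V$, so $n_j\le M^{k-j}+2V\le3VM^{k-j}$. Hence

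$$\text{stages } j,\dots,k \text{ contain at most } 6bVM^{k-j}\text{ tasks}. \tag{3}$$

The adversary inserts stages $1,\dots,k$ in order, taking a snapshot of each immediately after inserting it. It then plays $N$ rounds.

*One round.* At the start of a round all stages are present, and the snapshot of stage $k$ is current. Associate with each copy the outcome of its stage-$k$ block, which is a leaf. Under the snapshot actions, each copy carries exactly the allocation of its leaf.

Every task acts inside a single stage-$k$ block. We can therefore use, in each such block, an optimal allocation for the batches of its leaf. Thus $\mathrm{OPT}$ is at most the sum of the leaf optima over all copies, and the snapshot actions cost at least $\rho\,\mathrm{OPT}+\kappa N$.

The current actions cost at most $\rho\,\mathrm{OPT}$, and each copy accounts for at most $\Gamma$ of the difference. So at least $\kappa N/\Gamma$ copies lie in the block of a task whose action differs from its snapshot. Some stage $j<k$ accounts for at least $\kappa N/(k\Gamma)$ of these copies. It therefore contains at least

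$$\frac{\kappa}{k\Gamma}\,M^{k-j} \tag{4}$$

tasks that have been reassigned since their last snapshot. We count one reassignment for each of them. The adversary takes a new snapshot of stage $j$, deletes stages $j+1,\dots,k$, and builds them again as before. By (3), this takes at most $12bVM^{k-j-1}$ updates.

*Accounting.* Each counted reassignment lies between two consecutive snapshots of its task, so none is counted twice. Let $Y$ be their total number. By (4), the rounds use at most $\frac{12bVk\Gamma}{\kappa M}Y$ updates, and also $Y\ge\frac{\kappa}{k\Gamma}MN$. The initial insertions number at most $6bVN\le\frac{6bVk\Gamma}{\kappa M}Y$. The amortized recourse is therefore at least $\kappa M/(18bVk\Gamma)$.

By (3), at most $6bVM^{k-1}$ tasks are ever active. Taking the largest $M$ for which this is at most $n$ proves the claim. ◀

The proof uses actions with many resources. A barrier also exists when each action uses a single resource, although we do not claim that it is tight. The proof is in Appendix B.

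▶ **Proposition 4.** *Let $p>1$ and $\rho<p^p$. For weighted load balancing on identical resources of cost $x^p$, where each task has a set of allowed resources, every $\rho$-competitive randomized dynamic algorithm has amortized recourse $n^{\Omega(1)}$.*

## 4 Constant Recourse via a Reduction to Stacks

By Theorem 3 and Lemma 1, subpolynomial recourse cannot improve on $\rho_\infty$. We now show that constant recourse comes arbitrarily close to it. In this section $\mathcal C$ is $D$-doubling and movement costs are arbitrary. We put $K=K_{1/4}$ and fix a parameter $0<\delta\le1/(16K^2)$.

The algorithm keeps a *record* for each active task, and for some departed ones. The record of $t$ has a *level* $\ell_t\in\mathbb Z$, a *greedy action* $g_t\in\mathcal A_t$, and a *price* $\pi_t$. For a set $S$ of records, $g(S)$, $\pi(S)$ and $m(S)$ denote the sums of their greedy actions, prices and movement costs.

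Let $y^j$ be the sum of the greedy actions of all records of level at most $j$, and define

$$f_t(y)=\min_{a\in\mathcal A_t}\ \big(C(y+a)-C(y)\big).$$

By (1), $f_t$ is non-decreasing. Task $t$ *fits* at level $j$ if $f_t(y^j)\le2^jm_t$. To *place* $t$ at level $j$ is to create a record with $\ell_t=j$, with $\pi_t=f_t(y^j)$, and with $g_t$ attaining this minimum. These values are computed just before the record is added and never change afterwards.

Let $W_j$ be the total movement cost of the active tasks of level at least $j$. Each level has a counter $q_j$, initially zero.

---

**Algorithm 1** Maintaining the records.

**On an update of task $t$:**

1. If $t$ arrives, place it at the lowest level where it fits, and mark its record *fresh*. If $t$ departs, keep its record and mark it as a *ghost*.
2. For every $j\ge\ell_t$, add $2^{-(j-\ell_t)/2}\,m_t$ to $q_j$.
3. Call Rebuild$(j)$ for the lowest $j$ with $q_j>\delta W_j$.
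4. If the ghosts have larger total movement cost than the active tasks, call Rebuild on the lowest level that has a record.

**Rebuild$(j)$:**

1. Delete all records of level at least $j$, and let $L$ be the set of active tasks among them. Set $q_i=0$ for all $i\ge j$.
2. For $i=j,j+1,\dots$, until $L$ is empty, scan $L$ once. Whenever the scanned task fits at level $i$, place it there with an unmarked record and remove it from $L$.

---

These steps are well defined. A task fits at no sufficiently low level, because $f_t(0)>0$, and it fits at every sufficiently high level. In Step 3, $q_j=0$ for all sufficiently low $j$, whereas $q_j>0=W_j$ for all sufficiently high $j$. The resulting rebuild may involve no records.

Order the records by level, and within a level by time of creation. The non-fresh records, in this order, form the *stack* $\Sigma$. It changes only during a rebuild, which pops a suffix and then pushes new records. Let $Z$ be the set of records that are fresh or ghosts. The stack and the set of active tasks differ only in tasks from $Z$.

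The analysis has three steps. Lemma 5 shows that few records are pushed. Lemma 6 shows that prices still bound costs, although records may have overlooked one another. Lemma 7 deduces that $Z$ is negligible.

▶ **Lemma 5.** *After every update, the following hold.*

1. *Every record satisfies $2^{\ell_t-1}m_t<\pi_t\le2^{\ell_t}m_t$.*
2. *We have $q_j\le\delta W_j$ for all $j$. The total movement cost of the ghosts is at most that of the active tasks.*
3. *The sum of $m_t$ over all pushes so far is at most $1+4/\delta$ times the sum of $m_t$ over all updates.*

**Proof.** A rebuild that deletes a record of level at most $j$, or resets $q_j$, deletes all records of level $j$. Hence:

$$\text{while a record of level } j \text{ exists, } q_j \text{ is not reset and no } y^i \text{ with } i\le j \text{ decreases.} \tag{5}$$

We claim that a task with a record never fits below its level. By (5) and the monotonicity of $f_t$, it suffices to check this when the record is created. For an arrival it holds by construction. Suppose that $t$ is placed by Rebuild$(j)$. For $i<j$, the claim held for its previous record, and $y^i$ is unchanged. For $j\le i<\ell_t$, the task did not fit during the scan of level $i$, and $y^i$ has only grown since then.

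At creation we therefore have $\pi_t=f_t(y^{\ell_t})\ge f_t(y^{\ell_t-1})>2^{\ell_t-1}m_t$. The upper bound holds because $t$ fits. This proves the first statement.

Rebuild$(j)$ leaves $q_i$ and $W_i$ unchanged for $i<j$, and sets all other counters to zero. The second statement then follows from Steps 3 and 4.

An update of $t$ adds $\sum_{d\ge0}2^{-d/2}m_t<4m_t$ to the counters in total. A rebuild in Step 3 pushes records of total movement cost $W_j<q_j/\delta$, and resets $q_j$. A rebuild in Step 4 pushes less movement cost than that of the ghosts it deletes, and each ghost is deleted only once. This proves the third statement. ◀

Fix a moment after an update. Let $P$ be the total price of the active tasks, and put $Q=\sum_j2^jq_j$. By Lemma 5,

$$Q\le\delta\sum_j2^jW_j=2\delta\sum_{t\text{ active}}2^{\ell_t}m_t\le4\delta P. \tag{6}$$

▶ **Lemma 6.** *Every set $S$ of records satisfies $C(g(S))\le\frac54\pi(S)+K^2Q$.*

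**Proof.** We first bound the load that records have overlooked, and then compare prices with costs.

*Part 1.* For $i<j$, let $U_{ij}$ be the set of current records of level $i$ that were created after some current record of level $j$. A rebuild that creates a record of level $i$ first deletes all of level $j$, and then fills level $i$ before level $j$. So every record in $U_{ij}$ was created by an arrival. By (5), its contribution to $q_j$ has not been reset. Thus

$$\sum_{i<j}2^{-(j-i)/2}\,m(U_{ij})\le q_j. \tag{7}$$

The records in $U_{ij}$ share a level, so each was priced in the presence of all earlier ones. Telescoping and (1) give

$$C(g(U_{ij}))\le\pi(U_{ij})\le2^i\,m(U_{ij}).$$

Put $u^j=\sum_{i<j}g(U_{ij})$. Apply (2) with $\gamma=1/4$ repeatedly, splitting off the terms $i=j-1,j-2,\dots$ in the role of $z$. Since $5/4<\sqrt2$, and by (7),

$$C(u^j)\le K\sum_{i<j}\left(\tfrac54\right)^{j-i-1}C(g(U_{ij}))\le K\sum_{i<j}2^{(j-i)/2}\,2^i\,m(U_{ij})\le K\,2^jq_j.$$

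Let $u$ be the coordinatewise maximum of the vectors $u^j$. As $C$ is a sum over resources,

$$C(u)\le\sum_jC(u^j)\le KQ. \tag{8}$$

*Part 2.* For $t\in S$, let $z_t$ be the sum of the greedy actions of the records of $S$ that precede $t$. Write $j=\ell_t$. When $t$ was placed, all these records were present, except possibly those in $\bigcup_{i<j}U_{ij}$. So $t$ was priced at a load of at least $(z_t-u)_+$, where the positive part is taken coordinatewise. By (1),

$$\pi_t\ \ge\ C\big((z_t-u)_++g_t\big)-C\big((z_t-u)_+\big)\ \ge\ C\big((z_t+g_t-u)_+\big)-C\big((z_t-u)_+\big).$$

The right-hand side telescopes over $S$, which gives $\pi(S)\ge C\big((g(S)-u)_+\big)$. Finally, $g(S)\le(g(S)-u)_++u$. The lemma follows from (2) with $\gamma=1/4$ and from (8). ◀

▶ **Lemma 7.** *After every update, $C(g(Z))\le16K^3\delta\cdot\mathrm{OPT}$.*

**Proof.** The arrival or departure that marked a record $t\in Z$ added $m_t$ to $q_{\ell_t}$. By (5), this counter has not been reset since. Hence $\pi(Z)\le Q$. Lemma 6, inequality (6) and $K\ge2$ give

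$$C(g(Z))\le\left(\tfrac54+K^2\right)Q\le8K^2\delta P. \tag{9}$$

It remains to bound $P$. Let $y$ be the sum of all greedy actions. The total price of all records is at most $P+Q$, so Lemma 6 gives

$$C(y)\le\tfrac54P+8K^2\delta P\le2P.$$

We now follow the usual analysis of the greedy algorithm [2, 10, 18]. Let $(o_t)$ be an optimal allocation of the active tasks, with load $x$. By (5), each record was priced at a load of at most $y$. Using (1) twice, and then (2),

$$P\le\sum_{t\text{ active}}\big(C(y+o_t)-C(y)\big)\le C(y+x)-C(y)\le\tfrac14C(y)+K\,\mathrm{OPT}\le\tfrac12P+K\,\mathrm{OPT}.$$

Thus $P\le2K\,\mathrm{OPT}$, and (9) concludes the proof. ◀

Any allocation of the stack *induces* an allocation of the active tasks: those on the stack take their stack action, and fresh ones take their greedy action. The records do not depend on how the stack is allocated. In particular, the stack is a deterministic function of the update sequence.

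▶ **Lemma 8.** *Let $\varepsilon\in(0,1]$, $\gamma=\varepsilon/6$ and $\delta=\gamma/(16K^3K_\gamma)$. If an allocation of the stack has expected cost at most $\rho\,\mathrm{OPT}(\Sigma)$, with $\rho\ge1$, then the induced allocation has expected cost at most $(1+\varepsilon)\rho\,\mathrm{OPT}$.*

**Proof.** Lemma 7 gives $K_\gamma C(g(Z))\le\gamma\,\mathrm{OPT}$. Let $x$ be an optimal load for the active tasks. One feasible allocation of the stack gives active tasks their optimal actions and ghosts their greedy actions. By (2),

$$\mathrm{OPT}(\Sigma)\le C(x+g(Z))\le(1+2\gamma)\,\mathrm{OPT}.$$

If the given allocation of the stack has load $w$, the induced allocation has load at most $w+g(Z)$. By (2) again, its expected cost is at most

$$(1+\gamma)(1+2\gamma)\rho\,\mathrm{OPT}+\gamma\,\mathrm{OPT}\le(1+6\gamma)\rho\,\mathrm{OPT}.\qquad◀$$

▶ **Theorem 9.** *Let the costs be convex and $D$-doubling, let $\varepsilon\in(0,1]$, and let $\mathcal T$ be any family of tasks. Suppose that an online algorithm is $\rho$-competitive on all finite sequences of tasks from $\mathcal T$. Then there is a $(1+\varepsilon)\rho$-competitive dynamic algorithm for tasks from $\mathcal T$ with amortized recourse $O_D(\varepsilon^{-\log_2D})$, for arbitrary movement costs. It is deterministic if the online algorithm is.*

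**Proof.** Run Algorithm 1 with $\delta$ as in Lemma 8, and draw the random bits of the online algorithm once. Allocate the stack as the online algorithm would if it received the entries from bottom to top. Output the induced allocation. Since the stack is independent of the random bits, Lemma 8 gives the competitive ratio.

The action of an entry depends only on that entry and the entries below it. An active task is therefore reassigned only when it is pushed. By Lemmas 5 and 2, the amortized recourse is at most $1+4/\delta=O_D(\varepsilon^{-\log_2D})$. ◀

Apart from running the online algorithm, the only optimization needed is the evaluation of $f_t$. In routing, this is a shortest-path computation.

▶ **Corollary 10.**

1. *For unit tasks, a class $\mathcal C$ of strictly convex costs, and deterministic algorithms, every ratio above $\sup_{c\in\mathcal C}\mathsf{CR}(c)$ is attainable with constant amortized recourse. Every smaller ratio requires recourse $n^{\Omega(1)}$.*
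2. *For routing with unrelated weights and costs $\xi_rx^{p_r}$, where $1\le p_r\le p$, the ratio $(2^{1/p}-1)^{-p}+\varepsilon$ is attainable deterministically with amortized recourse $O_p(\varepsilon^{-p})$, for $\varepsilon\in(0,1]$.*
3. *For the sum of squared loads on unrelated machines, the randomized ratio $4.69+\varepsilon$ is attainable with amortized recourse $O(\varepsilon^{-2})$, for $\varepsilon\in(0,1]$. Every ratio below $4$ requires recourse $n^{\Omega(1)}$.*

**Proof.** In the first case, $\rho_\infty=\sup_{c\in\mathcal C}\mathsf{CR}(c)$ by [12, Theorems 1 and 7], and we apply Lemma 1 and Theorems 3 and 9. For the other cases, online algorithms with ratios $(2^{1/p}-1)^{-p}$ and $4.69$ are given in [18, Theorem 1] and [16, Theorem 4]. We apply Theorem 9 to them. The last lower bound is Proposition 4. ◀

## 5 Matching the Lower Bound with Polynomial Recourse

Lemma 8 leaves us free to allocate the stack in any way. To go below $\rho_\infty$, we cut the stack into $k$ batches and refresh them at geometrically different rates, in the manner of [5]. Movement costs are again equal to one.

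▶ **Theorem 11.** *Fix a setting, $k\ge1$ and $\rho>\rho_k$. For every $n$ there is a dynamic algorithm that, on sequences with at most $n$ active tasks, is $\rho$-competitive and has amortized recourse $O(n^{1/k})$.*

**Proof.** For $k=1$, recompute an optimal allocation after each update. For $k\ge2$ we have $\rho_2\le\rho_k<\infty$, so the costs are doubling by Lemma 1. Choose $\varepsilon\in(0,1]$ and a $\rho'$-competitive $k$-batch algorithm with $(1+\varepsilon)\rho'\le\rho$. Draw its random bits once, and run Algorithm 1 with $\delta$ as in Lemma 8.

By Lemma 5, the stack has height at most $2n+1$ at all times. It undergoes at most $2(1+4/\delta)$ pushes and pops per update, amortized. Number these operations $s=1,2,\dots$, and let $h(s)$ be the height after operation $s$, with $h(0)=0$. Put $M=\lceil(2n+1)^{1/k}\rceil$. After operation $s$, set $e_0=0$ and, for $1\le i\le k$,

$$T_i=M^{k-i},\qquad s_i=T_i\lfloor s/T_i\rfloor,\qquad e_i=\max\{0,\ h(s_i)-T_i+1\}.$$

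Then $e_k=h(s)$. For $i\ge2$ we have $0\le s_i-s_{i-1}\le T_{i-1}-T_i$, and each operation changes the height by one. It follows that

$$0\le e_i-e_{i-1}\le2MT_i. \tag{10}$$

This also holds for $i=1$, because $e_1\le2n+1\le MT_1$.

Let batch $i$ consist of the entries in positions $e_{i-1}+1,\dots,e_i$. Allocate the stack by running the batch algorithm on these $k$ batches. By Lemma 8, the induced allocation is $\rho$-competitive.

At most $T_i-1$ operations have occurred since operation $s_i$, so none of them has touched the first $e_i$ entries. Batches $1,\dots,i$, and hence their actions, can therefore change only when $s$ is a multiple of $T_i$. By (10), the first $s$ operations cause at most

$$\sum_{i=1}^k\lfloor s/T_i\rfloor\cdot2MT_i\le2kMs$$

reassignments. The amortized recourse is at most $4kM(1+4/\delta)=O(n^{1/k})$. ◀

Combining Lemma 1 with Theorems 3, 9 and 11 gives the trade-off.

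▶ **Theorem 12.** *Fix any class of convex costs, the unit or weighted model, and deterministic or randomized algorithms. Let $R(\rho,n)$ be the infimum of the amortized recourse of $\rho$-competitive dynamic algorithms on sequences with at most $n$ active tasks. Then*

$$R(\rho,n)=\begin{cases}\Theta(n^{1/k})&\text{if }\rho_k<\rho<\rho_{k+1},\\ O(1)&\text{if }\rho>\rho_\infty.\end{cases}$$

*These cases cover every $\rho\ge1$ other than the breakpoints $\rho_1,\rho_2,\dots$ and $\rho_\infty$.*

▶ **Remark 13.** For deterministic algorithms and cost $x^p$ with $p>1$, both models have $\rho_2=2^{p-1}$ and $\rho_3\ge(1+3^p)/4>\rho_2$.

For the upper bound, allocate each of the two batches optimally on its own, and use $C(y)+C(z)\le C(y+z)\le2^{p-1}(C(y)+C(z))$. For the lower bound on $\rho_2$, let one unit task choose between two resources, and force a second task onto the chosen one.

For $\rho_3$, take two pairs of resources and one unit task per pair. Next, let one task choose between the two loaded resources. Finally, force one task onto the resource of load two. The algorithm ends with loads $(0,0,1,3)$, whereas $(1,1,1,1)$ is feasible. For $p=2$, these bounds give the first two rows of the table in Section 1.

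We leave open the recourse at the breakpoints, closed forms for $\rho_k$ with $k\ge3$, and the trade-off for worst-case recourse.

## 6 Beyond Congestion Effects: Dynamic Bin Packing

The reduction to stacks is also useful for objectives that are not convex. In bin packing, items of size at most one must be packed into unit bins. In this section $\mathrm{OPT}$ is the least number of bins needed for the active items. We use one result of [13, Theorem 1.4], which implies that some deterministic dynamic algorithm uses $O(\mathrm{OPT}+1)$ bins with constant amortized recourse under arbitrary movement costs.

▶ **Theorem 14.** *Suppose that an online bin packing algorithm uses at most $\rho\,\mathrm{OPT}+O(1)$ bins, for a constant $\rho$. For every $\varepsilon\in(0,1]$, there is a dynamic algorithm that uses at most $(\rho+\varepsilon)\,\mathrm{OPT}+O(1)$ bins and has amortized recourse $O(1/\varepsilon)$ under arbitrary movement costs.*

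**Proof.** Run Algorithm 1 with a single resource of cost $c(x)=x$. Each item is a task whose only action is its size. Take $\delta=\eta/(16K^3)$ with $\eta\in(0,1]$. By Lemma 7, the volume of $Z$ is at most $\eta$ times the active volume, and hence at most $\eta\,\mathrm{OPT}$. Items of total volume $v$ fit into at most $2v+1$ bins, so $Z$ fits into at most $2\eta\,\mathrm{OPT}+1$ bins.

Pack the stack with the online algorithm, as in Theorem 9. Its optimum is at most $(1+2\eta)\,\mathrm{OPT}+1$, so this uses at most $\rho(1+2\eta)\,\mathrm{OPT}+O(1)$ bins. The amortized recourse is $O(1/\eta)$.

Pack the active fresh items in separate bins with the algorithm of [13], which uses $O(\eta\,\mathrm{OPT}+1)$ bins. Each item enters and leaves this auxiliary instance at most once, so it adds only constant amortized recourse. Choosing $\eta$ to be a small constant multiple of $\varepsilon$ proves the theorem. ◀

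Together with the lower bound in [13, Theorem 1.3], this shows that the infimum of the asymptotic ratios attainable with bounded amortized recourse, under arbitrary movement costs, equals that of online bin packing.

## A Missing Proofs from Section 2

**Proof of Lemma 1.** We begin with a compactness argument that applies to both online and batch algorithms. Suppose that no algorithm is $\rho$-competitive. Then none is $\rho$-competitive on some fixed resource set $\mathcal R_0$.

A deterministic algorithm on $\mathcal R_0$ selects one of finitely many replies for each input prefix, so these algorithms form a compact product space. For each input, the quantity $\mathrm{cost}-\rho\,\mathrm{OPT}$ depends on finitely many coordinates and is therefore continuous. The closed sets on which these quantities are non-positive have empty intersection. Hence finitely many of them already do. That is, there is a finite family $\mathcal F$ of inputs on which no algorithm is $\rho$-competitive. The same argument applies to randomized algorithms, since the Radon probability measures on the product space form a weak-* compact set.

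*Statement 1.* A single batch can be allocated optimally, so $\rho_1=1$. Appending an empty batch shows $\rho_k\le\rho_{k+1}$. Processing each batch one task at a time shows $\rho_k\le\rho_\infty$.

If $\rho<\rho_\infty$, take the finite family $\mathcal F$ for online algorithms, and let $k$ be the length of its longest sequence. View each sequence as singleton batches followed by empty ones. A $\rho$-competitive $k$-batch algorithm would give a $\rho$-competitive online algorithm on $\mathcal F$. Hence $\rho_k\ge\rho$.

*Statement 2.* Take the finite family $\mathcal F$ for $k$-batch algorithms. In a deterministic setting, the game restricted to $\mathcal F$ is finite and has perfect information. The algorithm has no winning strategy, so the adversary has one. Let $\kappa$ be the least value of $\mathrm{cost}-\rho\,\mathrm{OPT}$ over its finitely many outcomes. In a randomized setting, the finite zero-sum game with payoff $\mathrm{cost}-\rho\,\mathrm{OPT}$ has a positive value $\kappa$, and the minimax theorem provides $\mu$.

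*Statement 3.* Take a $\rho$-competitive two-batch algorithm and two resources with the same cost $c\in\mathcal C$.

In the weighted model, present a task of weight $x$ that may use either resource. Some resource is chosen with probability at least $1/2$. Force a second task of weight $x$ onto that resource. Since $\mathrm{OPT}\le2c(x)$, we obtain $c(2x)\le4\rho\,c(x)$.

In the unit model, present $y\ge1$ tasks that may use either resource. Some resource receives at least $\lceil y/2\rceil$ of them with probability at least $1/2$. Force $y$ more tasks onto it. This gives $c(\lceil3y/2\rceil)\le4\rho\,c(y)$. Four iterations give $c(4y)\le Dc(y)$ with $D=(4\rho)^4$. For real $x\ge1$, we then have $c(2x)\le c(4\lfloor x\rfloor)\le Dc(x)$. For $x\le1$, convexity and linearity on $[0,1]$ give $c(2x)\le xc(2)\le Dxc(1)=Dc(x)$. ◀

**Proof of Lemma 2.** Put $s=\lceil\log_2(D/\gamma)\rceil$ and $\theta=2^{-s}$, so that $\theta D\le\gamma$. Doubling gives $c(a+a')\le D(c(a)+c(a'))$ for all $a,a'\ge0$. By convexity,

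$$c(a+b)\le(1-\theta)c(a)+\theta\,c(a+b/\theta)\le(1+\theta D)\,c(a)+\theta D^{s+1}c(b).$$

Sum over the resources and take $K_\gamma=\theta D^{s+1}=D(D/2)^s$. ◀

## B Missing Proofs from Section 3

**Proof of Theorem 3 for randomized algorithms.** Take $\mathcal R_0$, $\mathcal F$, $\mu$ and $\kappa$ from Lemma 1. Let $b$ bound the batch sizes in $\mathcal F$, and let $\Gamma$ bound the cost of every allocation of an input in $\mathcal F$. Take $N=M^{k-1}$ copies of $\mathcal R_0$. For each $j$, fix a partition of the copies into $M^{k-j}$ stage-$j$ blocks of equal size.

The update sequence is generated by Stage$(1)$, where Stage$(j)$ does the following.

1. Draw $B_j$ from $\mu$, conditioned on the current $B_1,\dots,B_{j-1}$.
2. Insert the lifts of $B_j$ to every stage-$j$ block.
3. If $j<k$, run Stage$(j+1)$ independently $M$ times.
4. Delete the tasks inserted in Step 2.

The sequence does not depend on the algorithm. It has at most $2kbN$ updates and at most $kbN$ active tasks. Suppose that a $\rho$-competitive algorithm has amortized recourse $R$.

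Choose a copy and a run of Stage$(k)$, independently and uniformly at random. This run and the runs enclosing it determine an input $B=(B_1,\dots,B_k)$ with law $\mu$. Let $\tau_k$ be the end of Step 2 in the chosen run. For $j<k$, let $\tau_j$ be the moment just before the corresponding run of Stage$(j+1)$ starts.

Answer $B_j$ with the actions that its lifts take on the chosen copy at time $\tau_j$. This defines a randomized $k$-batch algorithm. Indeed, it can sample the chosen indices and simulate all runs completed before $\tau_j$ while knowing only $B_1,\dots,B_j$. Its expected cost is therefore at least $\rho\,\mathbb E[\mathrm{OPT}(B)]+\kappa$.

For $j<k$, there are $M^j\cdot M^{k-j}=M^k$ equally likely pairs consisting of a run of Stage$(j+1)$ and a stage-$j$ block. A reassignment of a stage-$j$ task belongs to at most one such pair. Hence the probability that some answer differs from the corresponding action at time $\tau_k$ is at most

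$$\frac{R\cdot2kbN}{M^k}=\frac{2kbR}{M}. \tag{11}$$

At time $\tau_k$, the optimum of the dynamic instance is at most $N\cdot\mathrm{OPT}(B)$. The expected cost on the chosen copy is thus at most $\rho\,\mathbb E[\mathrm{OPT}(B)]$. Comparing the two costs gives $\kappa\le\Gamma\cdot2kbR/M$. Therefore $R=\Omega(M)=\Omega(n^{1/(k-1)})$. ◀

**Proof of Proposition 4.** We use nested sets of allowed resources, a standard construction for fractional load balancing; see [9] for the lower bound of $4$ when $p=2$.

Take $k$ resources in a uniformly random order $r_1,\dots,r_k$. Let $B_j$ be one task of weight $v_j=(k-j+1)^{-1/p}$ that may use any one resource of the set $\{r_j,\dots,r_k\}$. Placing $B_j$ on $r_j$ for every $j$ costs $H_k=\sum_{h=1}^k1/h$.

Run the procedure of the previous proof on a single copy of the resources. In Step 2, instead of lifting $B_j$, split it into $M^{k-j}$ tasks of equal weight. Fix $\beta\in(0,1)$, and suppose that the amortized recourse satisfies $R\le\beta M/(2k^2)$.

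Fix $i\ge j$ and pick a uniformly random piece of $B_j$. Given everything up to time $\tau_j$, the resource $r_i$ is uniform among those allowed for $B_j$. So the piece is on $r_i$ at time $\tau_j$ with probability $1/(k-j+1)$. As in (11), it is moved between $\tau_j$ and $\tau_k$ with probability at most $2kR/M\le\beta/k$.

Writing $h=k-i+1$, the expected load on $r_i$ at time $\tau_k$ is therefore at least

$$(1-\beta)\sum_{s=h}^ks^{-1-1/p}\ \ge\ (1-\beta)\,p\,\big(h^{-1/p}-k^{-1/p}\big).$$

By Jensen's inequality, the expected cost is at least

$$(1-\beta)^pp^p\sum_{h=1}^k\frac1h\left(1-(h/k)^{1/p}\right)^p\ \ge\ (1-\beta)^pp^p\,(H_k-p^2).$$

The last step uses $(1-x)^p\ge1-px$ and $\sum_{h\le k}h^{1/p-1}\le pk^{1/p}$. For small $\beta$ and large $k$, depending only on $p$ and $\rho$, this exceeds $\rho H_k$, a contradiction. Hence $R>\beta M/(2k^2)$, while at most $kM^{k-1}$ tasks are ever active. ◀
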